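# Parallel First-Order Optimization in One Dimension: A Short Proof of the Round–Width Tradeoff by Counting Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Why can exact values and gradients not beat parallel bracketing on an interval? Li proved that locating the minimizer of a $C^\infty$ objective with fixed condition number $\kappa>1$ to within $\delta$, using $q$ queries per round, takes

$$\Theta_\kappa\left(\max\left\{1,\frac{\log(1/\delta)}{\log(q+1)}\right\}\right)$$

rounds, even with randomization. That proof bounds the entropy revealed by a batch and applies Fano's inequality. This note gives a short, self-contained proof of the full theorem, explicit constants included, with no information theory. The minimizer is hidden in nested intervals, each drawn from $3q$ candidates. The first batch to reach one interval also reaches the next with probability at most $1/3$, and Markov's inequality finishes the argument. The same proof gives the correct order of dependence on $\kappa$.

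## 1 Introduction

Suppose a strongly convex function on $[0,1]$ can be queried at $q$ points in each of $R$ rounds. Gradient signs alone confine its minimizer to an interval of length $(q+1)^{-R}$. Li [1, Theorem 3.1] showed that, at a fixed condition number, exact numerical replies and private randomness save at most a constant factor in the number of rounds.

An exact reply can carry arbitrarily many bits, and the proof in [1] accounts for them round by round. This note asks:

*Can the lower bound be proved without measuring what a batch reveals?*

It can. It is enough to record when the algorithm first enters each interval of a nested sequence.

**Result.** Put $s=(\kappa-1)/(12(\kappa+1))$. Every $R$-round algorithm of width $q$ that attains accuracy $\delta$ with probability at least $2/3$ must satisfy

$$\delta\ \ge\ \left(\frac{s}{3q}\right)^{2R+1}. \tag{1.1}$$

Taking logarithms gives all the lower bounds in Li's theorem, restated below as Theorem 3.1.

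**Mechanism.** Draw intervals $I_0\supset\dots\supset I_{2R+1}$, choosing each one after $I_0$ from $3q$ disjoint candidates. Build an objective whose minimizer is the center of the last interval, and whose replies outside $I_k$ do not depend on later choices.

Say that a *tie* occurs when two consecutive intervals are first entered in the same round. The first batch to enter $I_k$ is chosen with no knowledge of $I_{k+1}$, so on average at most a third of the steps are ties. A successful run needs ties at more than half of them.

This count replaces the exit-prefix oracle, posterior induction, entropy estimate, chain rule, Fano bound and decoding step of [1, Section 5].

**Position relative to prior work.** The theorem is Li's. So is the device used here to control curvature: a compactly supported perturbation that is linear where the next level will be placed. A similar perturbation, with Lipschitz derivative, appears in [2, Appendix A.3], together with the invariant that the objective is quadratic on the current interval. Both constructions choose a sign at each level. Here the amplitude takes $3q$ values, which makes the elementary count possible.

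Nested-interval lower bounds go back to Nemirovski and Yudin [3]. Braun, Guzmán and Pokutta [4] analyze a random binary version by entropy, for sequential nonsmooth optimization. Duchi, Ruan and Yun [5] use nested families with many children per level for batches of noisy queries. Comparing a run with the run on a truncated instance is a standard technique. Allowing lucky steps and bounding their number is also familiar, for example from the probabilistic zero-chains of Arjevani et al. [6].

Related search laws are known for deterministic root finding (Gal and Miranker [7]), ordered search (Brânzei, Paparas and Recker [8]), and stationarity of nonsmooth weakly convex functions on the line (Liu [9]). No priority is claimed for the individual devices. The contribution is to combine them into a short proof of Li's theorem. No cited result is used in that proof.

**Reading guide.** Section 2 sets up the model and the upper bound, and Section 3 states the theorem. Section 4 builds the objective and Section 5 counts ties, which completes the proof. Sections 6 and 7 discuss by-products and scope.

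## 2 Model and the bracketing bound

### 2.1 Objectives and algorithms

For $0<\mu<L$ and $p\in\{2,\infty\}$, let

$$\mathcal F^{(p)}_{\mu,L}=\{f\in C^p([0,1]):\mu\le f''\le L\},\qquad \kappa=L/\mu .$$

Write $x_f^*$ for the minimizer of $f$ on $[0,1]$. A query at $x$ returns $(f(x),f'(x))$ exactly.

In each of at most $R$ rounds, an algorithm submits a batch of at most $q$ points, determined by its private seed and the replies from earlier rounds. It then outputs a point $\hat x\in[0,1]$, queried or not. It is *$\delta$-accurate* if $\mathbb P(|\hat x-x_f^*|\le\delta)\ge 2/3$ for every $f$ in the class. Let $R^*_{\rm rand}$ and $R^*_{\rm det}$ be the least $R$ for randomized and deterministic $\delta$-accurate algorithms.

Logarithms are in base two unless another base is shown. Throughout,

$$s=\frac{\kappa-1}{12(\kappa+1)}<\frac1{12},\qquad A=\log\frac1\delta,\qquad B=\log\frac1s,\qquad H=\log(q+1).$$

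Multiplying all objectives by the known constant $2/(\mu+L)$ does not change the problem. We therefore take the curvature condition to be

$$|f''-1|\le 12s. \tag{2.1}$$

### 2.2 What gradient signs give

**Proposition 2.1 (Bracketing).** *For $0<\delta<1$, on either class, $R^*_{\rm det}\le\lceil A/H\rceil$.*

*Proof.* Keep an interval containing $x_f^*$, starting with $[0,1]$, and query the $q$ points that cut it into $q+1$ equal cells. If $f'(x)\ge0$ then $x_f^*\le x$, and otherwise $x_f^*\ge x$. The signs thus identify a cell containing $x_f^*$, which becomes the next interval. After $\lceil A/H\rceil$ rounds its length is at most $\delta$. $\square$

## 3 Main result and plan of the proof

**Theorem 3.1 (Li's round–width tradeoff).** *Let $\kappa>1$, let $q\ge1$ be an integer, and put $n_\delta=\lceil\log_{1/s}(1/(4\delta))\rceil$. On both $\mathcal F^{(\infty)}_{\mu,L}$ and $\mathcal F^{(2)}_{\mu,L}$,*

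$$R^*_{\rm rand}\ \ge\ \frac{\frac23n_\delta-1}{\log q+3}\qquad\text{whenever }n_\delta\ge1. \tag{3.1}$$

*If $0<\delta\le s/4$, then also*

$$\frac1{12B}\max\left\{1,\frac AH\right\}\ \le\ R^*_{\rm rand}\ \le\ R^*_{\rm det}\ \le\ 2\max\left\{1,\frac AH\right\}. \tag{3.2}$$

*In this range both complexities are therefore $\Theta_\kappa(\max\{1,A/H\})$, uniformly in $q$.*

The argument in [1] works with $n_\delta$ rounded down. The rounded-up version proved here implies that one.

### 3.1 The random objective

The lower bound uses three properties of the objective.

**Proposition 3.2 (Wide hard family).** *Let $n\ge1$ and $\rho=s/(3q)$. There are random intervals $I_0\supset\dots\supset I_n$, with $I_k=(c_k-\rho^k,c_k+\rho^k)$ and $c_0=1/2$, and functions $f_0,\dots,f_n\in C^\infty(\mathbb R)$ satisfying (2.1), such that:*

*(H1) Given $I_0,\dots,I_k$, the interval $I_{k+1}$ is uniform among $3q$ disjoint candidates.*

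*(H2) The function $f_k$ is determined by $I_0,\dots,I_k$, and $(f_n,f_n')=(f_k,f_k')$ outside $I_k$.*

*(H3) The minimizer of $f_n$ on $[0,1]$ is $c_n$.*

## 4 A smooth family with many children

### 4.1 A bump that is linear in the middle

**Lemma 4.1 (Linear plateau).** *There is $b\in C^\infty(\mathbb R)$ with $b(x)=x$ for $|x|\le1/4$, $b(x)=0$ for $|x|\ge1$, and $|b''|\le12$.*

*Proof.* Take a smooth probability density $\eta\le3$ supported in $[1/2,1]$; one exists because this interval is longer than $1/3$. Let $r''=\eta$ with $r(0)=r'(0)=0$. Then $r=0$ on $[0,1/2]$ and $r'=1$ on $[1,\infty)$. Set

$$b(x)=x+r(x)-r(2x)\qquad(x\ge0).$$

This equals $x$ on $[0,1/4]$ and $0$ on $[1,\infty)$, and $b''(x)=\eta(x)-4\eta(2x)\in[-12,3]$. Extend $b$ as an odd function. $\square$

### 4.2 Moving the minimizer

*Proof of Proposition 3.2.* Start with $f_0(x)=\frac12(x-c_0)^2$. Given $I_k$, cut its central part $[c_k-s\rho^k,\,c_k+s\rho^k]$ into $3q$ equal open cells, each of radius $\rho^{k+1}$. Choose one uniformly as $I_{k+1}$, let $c_{k+1}$ be its center, and set

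$$f_{k+1}(x)=f_k(x)-(c_{k+1}-c_k)\,\rho^k\,b\!\left(\frac{x-c_k}{\rho^k}\right). \tag{4.1}$$

Property (H1) holds by construction. The correction in (4.1) vanishes with all its derivatives outside $I_k$, and the intervals are nested. This gives (H2).

We show by induction that $f_k$ satisfies (2.1) and that

$$f_k'(x)=x-c_k\quad\text{on }I_k. \tag{4.2}$$

Both hold for $k=0$. The step (4.1) changes the function only on $I_k$. There $f_k''=1$, so

$$|f_{k+1}''-1|\le 12\,|c_{k+1}-c_k|\,\rho^{-k}\le12s .$$

On $I_{k+1}$ the argument of $b$ lies in $[-s,s]$, where $b'=1$. Hence $f_{k+1}'(x)=(x-c_k)-(c_{k+1}-c_k)=x-c_{k+1}$ there, which completes the induction.

Finally, $f_n$ is strictly convex, $f_n'(c_n)=0$, and $c_n\in I_1\subset[0,1]$. This gives (H3). $\square$

## 5 Ties between entrance times

### 5.1 The count

**Proposition 5.1 (Accuracy after $R$ rounds).** *If an algorithm with $R\ge0$ rounds and width $q$ is $\delta$-accurate on $\mathcal F^{(\infty)}_{\mu,L}$, then $\delta\ge(s/(3q))^{2R+1}$.*

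*Proof.* Put $n=2R+1$ and suppose that $\delta<\rho^n$. Fix the seed and run the algorithm on the random function $f_n$. Pad the run to $R$ rounds with empty batches, and regard the output as a one-point batch in round $R+1$. Let $T_k$ be the first round whose batch meets $I_k$, with $T_k=\infty$ if there is none. Call $k\in\{0,\dots,n-1\}$ a *tie* if $T_{k+1}=T_k<\infty$, and let $N$ be the number of ties.

*Each index is a tie with probability at most $1/3$.* Condition on $I_0,\dots,I_k$, which fixes $f_k$. By (H2), the runs on $f_n$ and $f_k$ submit the same batches up to and including the first one that meets $I_k$. So the conditioning fixes $T_k$ and, if $T_k<\infty$, the batch of round $T_k$. A tie at $k$ requires that batch to meet $I_{k+1}$. It meets at most $q$ of the $3q$ equally likely candidates in (H1). Therefore $\mathbb EN\le n/3$.

*Success forces at least $R+1$ ties.* If the output is within $\delta$ of the minimizer, then it lies in $I_n$ by (H3), so

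$$1\le T_0\le T_1\le\dots\le T_n\le R+1.$$

At most $R$ of the $n$ steps from $T_0$ to $T_n$ can be strict increases. The others are ties.

Markov's inequality now gives

$$\mathbb P(\text{success})\le\frac{\mathbb EN}{R+1}\le\frac{2R+1}{3(R+1)}<\frac23 .$$

The same bound holds after averaging over the seed. Hence the algorithm succeeds with probability below $2/3$ on one of the finitely many possible functions $f_n$, a contradiction. $\square$

### 5.2 Completing the theorem

*Proof of Theorem 3.1.* If $\delta>s/4$, then $n_\delta\le1$ and the right side of (3.1) is negative. So assume $\delta\le s/4$. The upper bound in (3.2) follows from Proposition 2.1.

Write $R=R^*_{\rm rand}$. Proposition 5.1 applies to both classes, since the $C^2$ class contains the $C^\infty$ class. A zero-round algorithm is in particular of width one, so it would need $\delta\ge s/3$. Thus $R\ge1$.

Since $1/s>9$, we have $1<\log3<B/2$. Taking logarithms in Proposition 5.1 gives

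$$A\ \le\ (2R+1)(B+\log3+\log q)\ \le\ 3R\left(\tfrac32B+\log q\right)\ \le\ \tfrac32RB\,(3+\log q). \tag{5.1}$$

Hence

$$R\ \ge\ \max\left\{1,\ \frac{\frac23\,A/B}{\log q+3}\right\}.$$

This implies (3.1) because $n_\delta\le A/B+1$. It implies the lower bound in (3.2), even with $6$ in place of $12$, because $\log q+3\le4H$. $\square$

## 6 Consequences of the count

Nothing in this section is needed for Theorem 3.1. Both parts concern questions raised in [1, Section 7].

### 6.1 Dependence on the condition number

In (1.1) the logarithmic costs of $q$ and $1/s$ add, whereas in (3.2) they multiply. The additive form is the correct one. Condition-dependent contraction, as in the upper bound below, is classical [7].

**Corollary 6.1 (Absolute constants).** *For all $\kappa>1$, $q\ge1$ and $0<\delta\le s/4$, on either class,*

$$\frac15\max\left\{1,\frac A{B+H}\right\}\le R^*_{\rm rand}\le R^*_{\rm det}\le7\max\left\{1,\frac A{B+H}\right\}.$$

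*Proof.* The lower bound follows from $R\ge1$ and the first two inequalities in (5.1).

For the upper bound, let $G(x)$ be the projection of $x-f'(x)$ onto $[0,1]$. This map fixes $x_f^*$ and is $12s$-Lipschitz by (2.1). A round of bracketing selects a cell, of length $\ell$ say, with a queried endpoint $x$. The minimizer is then within $12s\ell$ of the known point $G(x)$. So the cell can be cut to length at most $\min\{1,24s\}\,\ell$ without another query.

Each round now lowers the logarithm of the interval length by at least $H+\max\{0,B-5\}$. Since $H\ge1$, this is at least $(B+H)/6$. Thus $\lceil6A/(B+H)\rceil$ rounds suffice. $\square$

### 6.2 Small success probabilities

**Corollary 6.2 (Exponential decay).** *If $n\ge1$ and $\delta<(s/(3q))^n$, then every $R$-round algorithm of width $q$ has success probability at most $2^R(2/3)^n$ on some $f\in\mathcal F^{(\infty)}_{\mu,L}$.*

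*Proof.* Repeat the proof of Proposition 5.1 with this $n$. The intervals $I_0,\dots,I_k$ determine $T_0,\dots,T_k$, and hence all ties before $k$. Successive conditioning gives $\mathbb E\,2^N\le(4/3)^n$. Success forces $N\ge n-R$, so Markov's inequality for $2^N$ gives the claim. $\square$

## 7 What the proof uses, and what it leaves open

With two children per level, a batch can pass about $\log q$ levels, and the analysis must follow how far it gets. With $3q$ children, each level can be examined on its own. Ties need only be uncommon. Excluding them all by a union bound would take order $qR$ children, and would lose a factor of order $\log\log(1/\delta)$ at bounded width.

The oracle enters only through (H2). All derivatives of $f_n$ and $f_k$ agree outside $I_k$, so the lower bounds also hold when a query returns derivatives of every order.

The hard family here depends on $q$, while Li's does not. Theorem 3.1 permits this, since the width is fixed before the objective is chosen. The argument bypasses Li's auxiliary bound on mutual information and does not reprove it. It also does not identify the exact constants of the randomized tradeoff.

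## References

[1] Xiaoyu Li. Parallel first-order optimization in one dimension: A tight round–width tradeoff via moment shielding. Manuscript.

[2] *Optimal oracle complexity across all dimensions with quadratic work per iteration.* arXiv:2612.37288, 2026.

[3] Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[4] Gábor Braun, Cristóbal Guzmán, and Sebastian Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. arXiv:1407.5144, 2014.

[5] John Duchi, Feng Ruan, and Chulhee Yun. Minimax bounds on stochastic batched convex optimization. In *Proceedings of the 31st Conference on Learning Theory*, PMLR 75, pages 3065–3162, 2018.

[6] Yossi Arjevani, Yair Carmon, John Duchi, Dylan Foster, Nathan Srebro, and Blake Woodworth. Lower bounds for non-convex stochastic optimization. arXiv:1912.02365, 2019.

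[7] Shmuel Gal and Willard Miranker. Optimal sequential and parallel search for finding a root. *Journal of Combinatorial Theory, Series A*, 23(1):1–14, 1977.

[8] Simina Brânzei, Dimitris Paparas, and Nicholas Recker. Searching, sorting, and cake cutting in rounds. arXiv:2012.00738, 2020.

[9] Kang Liu. Randomized parallel complexity of weakly convex optimization. arXiv:2611.07675, 2026.
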